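\documentclass[12pt,oneside]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\dual}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\proj}{{\bf proj}}
\newcommand{\conv}{{\bf conv}}
\newcommand{\supp}{{\rm supp}\,}
\newcommand{\whk}{\widehat\xi_k}
\DeclareMathOperator*{\argmax}{argmax}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}

\begin{document}
\title{\Large\bf Multiplier selection by the accelerated primal-dual flow and method for linearly constrained multiobjective optimization}
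\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Pareto point of a linearly constrained multiobjective problem can carry a whole polytope of Lagrange multipliers, even when the constraints are independent. In this paper, we ask which of them is computed by the accelerated multiobjective primal-dual method of Luo, Shu and Yang. The method is a quadratic penalty scheme centered at a vector $c$ fixed by the initial data, so one expects the multiplier nearest to $c$. We prove the opposite rule: under quadratic growth, the dual iterates converge to a stationary point of the problem of \emph{maximizing} the distance from $c$ over the polytope. Under a weaker condition, satisfied by all real analytic convex objectives, they still converge, to one of finitely many explicit points. The limit gives the exact leading terms of the feasibility violation and the objective gap. The same results hold for the underlying flow in the strongly convex case. We also prove that the primal trajectory and the primal iterates converge without either condition, which was left open.
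\end{abstract}

\section{Introduction}
Multiobjective models in engineering and economics often contain budget or balance equations, whose Lagrange multipliers are read as prices. The basic convex model is
\begin{equation}\label{eq:lcmop}\tag{LCMOP}
\min_{x\in\R^n}\,F(x)=(f_1(x),\dots,f_m(x))^\top\quad{\rm s.t.}\ \ x\in\Omega:=\{x:\,Ax=b\},
\end{equation}
where $A\in\R^{r\times n}$ is nonzero and $\Omega\neq\emptyset$. Let $C(x):=\conv\{\nabla f_j(x)\}_{j=1}^m$. Luo, Shu and Yang \cite{LSY} introduced the accelerated multiobjective primal-dual flow, whose first-order form is
\begin{equation}\label{eq:ampd}\tag{AMPD}
\left\{
\begin{aligned}
&\theta\xi'=Av-b,\qquad x'=v-x,\\
&\gamma v'=\mu(x-v)-A^\top\xi-g,\qquad g\in\argmax_{q\in C(x)}\dual{q,x'}.
\end{aligned}
\right.
\end{equation}
Here $\theta'=-\theta$, $\gamma'=\mu-\gamma$, and $\mu\geq0$ is a common convexity parameter. They also proposed a discretization called AMPD-QP. For both, they proved that the feasibility violation $\nm{Ax-b}$ and the objective gap
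\[
U(x):=\sup_{z\in\Omega}\min_{1\leq j\leq m}[f_j(x)-f_j(z)]
\]
are of size $\mathcal O(\theta)$.

We study the dual variable $\xi$. With one smooth objective and independent constraints, the multiplier is unique. With several objectives, a weakly Pareto optimal point $x^*$ has a polytope $\Lambda$ of multipliers, because different weights may certify its optimality. \emph{Does $\xi$ converge, and which point of $\Lambda$ does it select?}

There is a natural guess. The flow and the method both conserve the vector
\begin{equation}\label{eq:anchor}
c:=\xi-(Ax-b)/\theta,
\end{equation}
which we call the \emph{anchor}. Hence $A^\top\xi$ is the gradient of the penalty $\dual{c,Ax-b}+\nm{Ax-b}^2/(2\theta)$. Suppose this penalty is added to $\max_j[f_j(x)-f_j(x^*)]$ and the sum is minimized exactly. The resulting multiplier estimate is a dual proximal step from $c$ \cite{Rock}, so it tends to the point of $\Lambda$ nearest to $c$ as $\theta\to0$ \cite[Chapter 23]{BC}. That point is characterized by $\dual{\xi^*-c,\eta-\xi^*}\geq0$ for all $\eta\in\Lambda$. We show that, under quadratic growth, the actual limit satisfies the reverse inequality
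\begin{equation}\label{eq:rule}
\dual{\xi^*-c,\eta-\xi^*}\leq0\quad\forall\,\eta\in\Lambda.
\end{equation}
This is the first-order condition for maximizing $\nm{\eta-c}^2$ over $\Lambda$.

\subsection{Single objective optimization problems}
For $m=1$, \eqref{eq:ampd} is the accelerated primal-dual flow of Luo \cite{Luo21}. The conservation law \eqref{eq:anchor} is known in this setting \cite{Luo21,Luo22}, and Malitsky \cite{Mal} showed that the primal-dual hybrid gradient method is likewise a diagonal penalty method.

Point convergence of Nesterov's method at the critical damping was proved by Jang and Ryu \cite{JR} and by Bo\c t, Fadili and Nguyen \cite{BFN}. Under linear constraints, Bo\c t, Csetnek and Nguyen \cite{BCN} proved convergence of the primal-dual iterates of a fast augmented Lagrangian method. He et al.\ \cite{He} reached the critical parameters, and Condat, Sadiev and Richt\'arik \cite{CSR} treated an accelerated splitting method. For one smooth objective, $A^\top\xi^*$ is determined by the problem, so the selection question above does not arise.

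\subsection{Multiobjective optimization problems}
Accelerated methods and flows for several objectives were developed by Tanabe, Fukuda and Yamashita \cite{TFY} and by Sonntag and Peitz \cite{SP}. Yin \cite{Yin} extended the argument of \cite{JR,BFN} to this setting, and further point convergence theorems are given in \cite{Huang,JL}. These dynamics have no multiplier for a constraint. Cocchi and Lapucci \cite{CL} proposed a multiobjective augmented Lagrangian method and studied its primal limit points.

The closest work is \cite{LSY}, which lists convergence of the trajectory and of the iterates as an open problem. We know of no earlier selection theorem for the multipliers of a multiobjective primal-dual method. Our contributions are the following.
\begin{itemize}
\item {\bf Primal convergence} For every $\mu\geq0$, the primal trajectory of \eqref{eq:ampd} and the primal iterates of AMPD-QP converge to weakly Pareto optimal points. The KKT residuals of AMPD-QP are square summable, so its stopping test is always met. This part adapts ideas from \cite{JR,BFN,Yin}.
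\item {\bf Multiplier selection} Our main result is Theorem \ref{thm:main}. Under a flatness condition that covers all analytic and all strongly convex objectives, the dual iterates converge to one of at most $2^m-1$ points determined by $c$ and $x^*$. Under quadratic growth, the limit satisfies \eqref{eq:rule}. Theorem \ref{thm:flow} gives the same conclusions for the flow when $\mu>0$. Examples show that every solution of \eqref{eq:rule} can occur and that the growth condition cannot be omitted.
\item {\bf Exact asymptotics} Under the same flatness condition, the two bounds of \cite{LSY} become the expansions
\[
Ax_k-b=\theta_k(\xi^*-c)+o(\theta_k),\qquad U(x_k)=\theta_k\dual{\xi^*,c-\xi^*}+o(\theta_k).
\]
Thus the distance in \eqref{eq:rule} is exactly the leading constant of the feasibility violation.
\end{itemize}

\subsection{Organization}
Section \ref{sec:pre} fixes the setting. Section \ref{sec:principle} contains the two lemmas shared by continuous and discrete time. They are applied to the flow in Section \ref{sec:flow} and to the method in Section \ref{sec:method}. Section \ref{sec:ex} gives examples, and Section \ref{sec:con} concludes.

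\section{Preliminary}\label{sec:pre}
\subsection{Notation}
The following assumption is in force throughout. It corresponds to Assumptions 1 and 2 of \cite{LSY}.
\begin{assum}
Each $f_j:\R^n\to\R$ is $\mu$-strongly convex with $\mu\geq0$, has an $L$-Lipschitz gradient, and has bounded sublevel sets.
\end{assum}
Let $\Delta_m$ be the unit simplex. For $\lambda\in\Delta_m$, put $f_\lambda:=\sum_j\lambda_jf_j$ and
\[
D_\lambda(x,y):=f_\lambda(x)-f_\lambda(y)-\dual{\nabla f_\lambda(y),x-y}.
\]
This quantity is linear in $\lambda$ and lies between $\frac\mu2\nm{x-y}^2$ and $\frac L2\nm{x-y}^2$. On the ball of radius $\delta$ around a point $x^*$, both $D_\lambda(\cdot,x^*)$ and $D_\lambda(x^*,\cdot)$ are $3L\delta$-Lipschitz. Hence, if $x,y\to x^*$ and $\nm{x-y}=\mathcal O(\theta)$, then
\begin{equation}\label{eq:pert}
D_\lambda(x,x^*)-D_\lambda(y,x^*)=o(\theta),\qquad D_\lambda(x^*,x)-D_\lambda(x^*,y)=o(\theta).
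\end{equation}
The projection onto $\Omega$ is $Px=x-A^+(Ax-b)$. The letter $M$ denotes a generic constant, and $a_k\asymp a_k'$ means that $a_k/a_k'$ lies between two positive constants.

\subsection{The flow and the method}
Let $\theta_0,\gamma_0>0$. We use the variables $\rho:=1/\theta$ and $\Gamma:=\gamma/\theta$, so that $\rho'=\rho$ and $\Gamma'=\mu\rho$ along the flow. A solution of \eqref{eq:ampd} is a locally absolutely continuous triple $(x,v,\xi)$ on $[0,\infty)$ that satisfies the system almost everywhere. Our results apply to every solution; we do not address existence or uniqueness.

In these variables, AMPD-QP \cite[Section 5.1]{LSY} reads
\begin{equation}\label{eq:scheme}
\left\{
\begin{aligned}
&\rho_{k+1}=\rho_k+\sigma_k,&&\Gamma_{k+1}=\Gamma_k+\mu\sigma_k,\\
&\rho_{k+1}y_k=\rho_kx_k+\sigma_kv_k,&&\whk=\xi_k+\sigma_k(Av_k-b),\\
&\Gamma_k(v_{k+1}-v_k)=\sigma_k[\mu(y_k-v_{k+1})-\omega_k],\quad&&\omega_k=g_k+A^\top\whk,\\
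&\rho_{k+1}x_{k+1}=\rho_kx_k+\sigma_kv_{k+1},&&\xi_{k+1}=\xi_k+\sigma_k(Av_{k+1}-b),
\end{aligned}
\right.
\end{equation}
where
\[
g_k=\proj_{C(y_k)}\big(\Gamma_k(v_k-x_k)/\sigma_k+\mu(y_k-x_k)-A^\top\whk\big).
\]
The argument of this projection minus $g_k$ equals $(\Gamma_k/\sigma_k+\mu)(v_{k+1}-x_k)$, which is a positive multiple of $x_{k+1}-x_k$. Given \eqref{eq:scheme}, the definition of $g_k$ is therefore equivalent to
\begin{equation}\label{eq:gk}
g_k\in\argmax_{q\in C(y_k)}\dual{q,x_{k+1}-x_k}.
\end{equation}
We write $g_k=\nabla f_{\lambda^k}(y_k)$ with $\lambda^k\in\Delta_m$, and we let the iteration run indefinitely.

The step size of \cite{LSY} is $\alpha_k=\sigma_k\theta_k$. We take the choice made in the rate estimate and the experiments of that paper:
\begin{equation}\label{eq:step}
\sigma_k^2(L\theta_k+\nm A^2)=\Gamma_k.
\end{equation}
Then $\sigma_k$ is nondecreasing, $\rho_k\to\infty$ and $\sigma_k^2\asymp\Gamma_k$. If $\mu=0$, then $\sigma_k\to\sqrt{\Gamma_0}/\nm A$. If $\mu>0$, then $\Gamma_k\sim\mu\rho_k$, and so $\sqrt{\rho_{k+1}}-\sqrt{\rho_k}\to\sqrt\mu/(2\nm A)$. Consequently,
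\begin{equation}\label{eq:theta}
\theta_k\sim\frac{\nm A}{\sqrt{\Gamma_0}\,k}\ \ (\mu=0),\qquad
\theta_k\sim\frac{4\nm A^2}{\mu k^2}\ \ (\mu>0),\qquad
\tau_k:=\frac{\sigma_k}{\rho_{k+1}}\asymp\frac1{k+1}.
\end{equation}

An \emph{orbit} $(x_t,v_t,\xi_t)$ is either a solution of \eqref{eq:ampd}, with $t\in[0,\infty)$, or a sequence generated by AMPD-QP, with $t\in\mathbb N$. The relation $(\rho x)'=\rho v$ and the last line of \eqref{eq:scheme} show that every orbit satisfies
\begin{equation}\label{eq:cons}
\xi_t-c=\rho_t(Ax_t-b),\qquad c=\xi_0-\rho_0(Ax_0-b).
\end{equation}

\subsection{The multiplier polytope}
A point $x^*\in\Omega$ is \emph{weakly Pareto optimal} if no $z\in\Omega$ has $f_j(z)<f_j(x^*)$ for all $j$. By convexity, this holds exactly when the set
\[
\mathcal M:=\{(\lambda,\eta)\in\Delta_m\times(c+{\bf range}\,A):\ \nabla f_\lambda(x^*)+A^\top\eta=0\}
\]
is nonempty. The restriction on $\eta$ reflects \eqref{eq:cons}, and it is void when $A$ has full row rank. If $(\lambda,\eta)\in\mathcal M$, then $x^*$ minimizes $f_\lambda$ on $\Omega$. For $J\subset\{1,\dots,m\}$, define
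\[
\Lambda_J:=\{\eta:\ (\lambda,\eta)\in\mathcal M\text{ for some $\lambda$ with }\supp\lambda\subset J\},\qquad\Lambda:=\Lambda_{\{1,\dots,m\}}.
\]
These sets are polytopes, because $\eta$ is an affine function of $\lambda$ on $\mathcal M$.

\begin{remark}
The admissible weights are cut out of $\Delta_m$ by $\dim\Omega$ linear equations. If one of them is strictly positive and the gradients $\nabla f_j(x^*)$ are affinely independent, then $\dim\Lambda\geq m-1-\dim\Omega$. So multipliers can be nonunique without any degeneracy once $m\geq\dim\Omega+2$.
\end{remark}

\subsection{Flatness and growth}
We use two local conditions at a weakly Pareto optimal point $x^*$.
\begin{itemize}
\item[(F)] For each $(\lambda,\eta)\in\mathcal M$, there is $M$ such that $D_\lambda(z,x^*)\leq MD_\lambda(x^*,z)$ for all $z\in\Omega$ near $x^*$.
\item[(G)] For each $(\lambda,\eta)\in\mathcal M$, there is $\kappa>0$ such that $D_\lambda(z,x^*)\geq\kappa\nm{z-x^*}^2$ for all $z\in\Omega$ near $x^*$.
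\end{itemize}
For these $\lambda$ and $z$ we have $D_\lambda(z,x^*)=f_\lambda(z)-f_\lambda(x^*)$. Thus (G) is the usual quadratic growth condition, and it is automatic when $\mu>0$. Condition (F) is the flatness condition used by Aujol, Dossal and Rondepierre \cite{ADR}, with an arbitrary exponent $1+1/M>1$.

\begin{lemma}\label{lem:flat}
Condition {\rm(F)} holds if {\rm(G)} holds, or if every $f_j$ is real analytic near $x^*$.
\end{lemma}
\begin{proof}
Let $\delta=\nm{\nabla f_\lambda(z)-\nabla f_\lambda(x^*)}$. Convexity and smoothness give $D_\lambda(z,x^*)\leq\delta\nm{z-x^*}$ and $D_\lambda(x^*,z)\geq\delta^2/(2L)$. Under (G), these inequalities yield (F) with $M=2L/\kappa$.

In the analytic case, put $h(u)=D_\lambda(x^*+u,x^*)$, so that $D_\lambda(x^*,x^*+u)=\dual{\nabla h(u),u}-h(u)$. If (F) fails, the origin lies in the closure of the semianalytic set
\[
\{(u,\epsilon):\ \dual{\nabla h(u),u}<(1+\epsilon)h(u)\},
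\]
on which $h(u)>0$. By the curve selection lemma \cite{Loj}, there is an analytic curve $(u(s),\epsilon(s))$ that vanishes at $s=0$ and lies in this set for small $s>0$. The function $(s,t)\mapsto h(tu(s))$ is analytic near $\{0\}\times[0,1]$ and is not identically zero. Write it as $s^NH(s,t)$, where $H$ is analytic and $\varphi:=H(0,\cdot)\not\equiv0$. Letting $s\downarrow0$ shows that $\varphi$ is convex on $[0,1]$, that $\varphi(0)=\varphi'(0)=0$, and that $\varphi'(1)\leq\varphi(1)=\int_0^1\varphi'$. This forces $\varphi'$ to be constant, so $\varphi\equiv0$, a contradiction.
\end{proof}

\section{A Selection Principle}\label{sec:principle}
\subsection{Lyapunov functions}
Given an orbit, $z\in\Omega$ and $\lambda\in\Delta_m$, define
\[
E_t^\lambda(z):=\rho_t[f_\lambda(x_t)-f_\lambda(z)]+\frac{\Gamma_t}2\nm{v_t-z}^2+\frac12\nm{\xi_t}^2-\frac12\nm c^2.
\]
We write $E_t^j(z)$ when $\lambda$ is the $j$-th vertex of $\Delta_m$, and we put $E_t(z):=\min_jE_t^j(z)$. Up to an additive constant, $E_t(z)$ is $\rho_t$ times the Lyapunov function of \cite{LSY}. The selection argument will need the individual functions $E_t^j$ as well as their minimum.

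In the next proof, the comparison of two cluster points comes from \cite{JR,BFN}. The use of a moving test point follows \cite{Yin}.

\begin{lemma}\label{lem:primal}
Suppose that $t\mapsto E_t(z)$ is nonincreasing for every $z\in\Omega$. Then $x_t$, $v_t$, $\xi_t$ and $\Gamma_t\nm{v_t-x_t}^2$ are bounded. Every cluster point $z$ of $x_t$ is weakly Pareto optimal, and $E_t(z)$ has a finite limit. If $\mu=0$, then $x_t$ converges.
\end{lemma}
\begin{proof}
For each $\bar z\in\Omega$, monotonicity gives
\begin{equation}\label{eq:minf}
\min_j[f_j(x_t)-f_j(\bar z)]\leq\theta_t\big(E_0(\bar z)+\nm c^2/2\big).
\end{equation}
So $x_t$ stays in a union of $m$ sublevel sets and is bounded. The points $z_t=Px_t$ are also bounded, and $\rho_t\nm{x_t-z_t}\leq\nm{A^+}\nm{\xi_t-c}$ by \eqref{eq:cons}. Since the $f_j$ are Lipschitz on bounded sets,
\[
M\geq E_0(z_t)\geq E_t(z_t)\geq\frac{\Gamma_t}2\nm{v_t-z_t}^2+\frac12\nm{\xi_t}^2-\frac12\nm c^2-M\nm{\xi_t-c}.
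\]
Hence $\xi_t$, $\Gamma_t\nm{v_t-z_t}^2$ and $E_t(z_t)$ are bounded, and $\nm{x_t-z_t}=\mathcal O(\theta_t)$. As $\Gamma_0\leq\Gamma_t\leq M\rho_t$, the stated bounds follow.

A cluster point $z$ of $x_t$ is thus feasible, and it is weakly Pareto optimal by \eqref{eq:minf}. For $s\leq t$ we have $E_s(z_t)\geq E_t(z_t)\geq-M$. Letting $z_t\to z$ along a sequence gives $E_s(z)\geq-M$. So $E_s(z)$ has a finite limit.

Let $\mu=0$, so that $\Gamma_t=\Gamma_0$, and let $z,z'$ be cluster points. From $\theta_tE_t(z)\to0$ we obtain $\min_j[f_j(z')-f_j(z)]=0$. Exchanging $z$ and $z'$ shows that $F(z)=F(z')$. Therefore
\[
E_t(z)-E_t(z')=\Gamma_0\dual{v_t,z'-z}+\text{constant},
\]
and $\dual{v_t,z'-z}$ converges. Now $\rho_tx_t-\rho_0x_0$ equals $\int_0^t\rho'v\dd s$ or $\sum_{k<t}(\rho_{k+1}-\rho_k)v_{k+1}$, and $\rho_t\to\infty$. Hence $\dual{x_t,z'-z}$ converges too, which gives $z=z'$.
\end{proof}

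\subsection{Identification of the multiplier}
Suppose now that $x_t\to x^*$. We omit the argument $z$ when $z=x^*$, and we set
\[
E_\infty:=\lim_{t\to\infty}E_t,\qquad K_t:=\frac{\Gamma_t}2\nm{v_t-x^*}^2.
\]
Expanding the squares shows that, for every $\lambda\in\Delta_m$,
\begin{equation}\label{eq:id1}
\rho_t[f_\lambda(x_t)-f_\lambda(x^*)]+\dual{\xi_t,\xi_t-c}=E_t^\lambda-K_t+\frac12\nm{\xi_t-c}^2.
\end{equation}
For $(\lambda,\eta)\in\mathcal M$, \eqref{eq:cons} gives $\rho_t[f_\lambda(x_t)-f_\lambda(x^*)]=\rho_tD_\lambda(x_t,x^*)-\dual{\eta,\xi_t-c}$, and hence
\begin{equation}\label{eq:id2}
E_t^\lambda=\rho_tD_\lambda(x_t,x^*)+K_t+\frac12\nm{\xi_t-\eta}^2-\frac12\nm{\eta-c}^2.
\end{equation}
For $m=1$, the last term is a constant. For $m\geq2$, it assigns lower energy to multipliers that are farther from the anchor. This is the source of the sign in \eqref{eq:rule}.

\begin{definition}\label{def:rule}
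An orbit with $x_t\to x^*$ \emph{obeys the selection rule} if $\xi_t$ converges to some $\xi^*\in\Lambda$ and the following statements hold.
\begin{itemize}
\item[\rm(S1)] For some nonempty $J$, the point $\xi^*$ lies in $\Lambda_J$ and is the orthogonal projection of $c$ onto the affine hull of $\Lambda_J$.
\item[\rm(S2)] We have $E_\infty=-\frac12\nm{\xi^*-c}^2$ and
\[
\frac{Ax_t-b}{\theta_t}\to\xi^*-c,\qquad\frac{U(x_t)}{\theta_t}\to\dual{\xi^*,c-\xi^*}.
\]
\item[\rm(S3)] If {\rm(G)} holds at $x^*$, then $\xi^*$ satisfies \eqref{eq:rule} and $\nm{x_t-x^*}^2=o(\theta_t)$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:select}
In the setting of Lemma \ref{lem:primal}, suppose that $x_t\to x^*$ and that the cluster set of $\xi_t$ is connected. Suppose also that every sequence of times $t_i\to\infty$ has a subsequence for which, with some $(\lambda,\eta)\in\mathcal M$,
\begin{equation}\label{eq:hyp}
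E_{t_i}^j\to E_\infty\quad\forall\,j\in\supp\lambda,\qquad E_\infty\leq-\frac12\nm{\eta-c}^2.
\end{equation}
Then the orbit obeys the selection rule.
\end{lemma}
\begin{proof}
Consider such a subsequence and let $J=\supp\lambda$. Then $E_{t_i}^\lambda\to E_\infty$. The first three terms on the right of \eqref{eq:id2} are nonnegative, so \eqref{eq:hyp} forces
\begin{equation}\label{eq:van}
\rho_{t_i}D_\lambda(x_{t_i},x^*)\to0,\quad K_{t_i}\to0,\quad\xi_{t_i}\to\eta,\quad E_\infty=-\frac12\nm{\eta-c}^2.
\end{equation}
Applying \eqref{eq:id2} to any other pair $(\lambda',\eta')\in\mathcal M$, we get
\begin{equation}\label{eq:other}
0\leq E_{t_i}^{\lambda'}-E_\infty=\rho_{t_i}D_{\lambda'}(x_{t_i},x^*)-\dual{\eta-c,\eta'-\eta}+o(1).
\end{equation}
If $\supp\lambda'\subset J$, then $E_{t_i}^{\lambda'}\to E_\infty$ and $D_{\lambda'}\leq D_\lambda/\min_{j\in J}\lambda_j$. Hence $\dual{\eta-c,\eta'-\eta}=0$ for all $\eta'\in\Lambda_J$. In other words, $\eta$ is the projection of $c$ onto the affine hull of $\Lambda_J$.

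Every cluster point of $\xi_t$ arises in this way. The cluster set is therefore finite, and being connected, it is a single point $\xi^*$. This proves convergence and (S1). Since the original sequence of times was arbitrary, it suffices to prove the remaining limits along the subsequence.

The feasibility limit follows from \eqref{eq:cons}. Because $x^*$ minimizes $f_\lambda$ on $\Omega$,
\[
\min_j[f_j(x)-f_j(x^*)]\leq U(x)\leq f_\lambda(x)-f_\lambda(x^*).
\]
Take $x=x_{t_i}$ and multiply by $\rho_{t_i}$. By \eqref{eq:id1} and \eqref{eq:van}, both bounds tend to $\dual{\xi^*,c-\xi^*}$. This proves (S2).

Finally, assume (G). By \eqref{eq:pert} and \eqref{eq:van},
\[
\kappa\nm{Px_{t_i}-x^*}^2\leq D_\lambda(Px_{t_i},x^*)=o(\theta_{t_i}).
\]
So $\nm{x_{t_i}-x^*}^2=o(\theta_{t_i})$, and $\rho_{t_i}D_{\lambda'}(x_{t_i},x^*)\to0$ for every $\lambda'$. Now \eqref{eq:other} gives \eqref{eq:rule}.
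\end{proof}

\section{Multiplier Selection by the Flow}\label{sec:flow}
\subsection{Lyapunov analysis}
Given a solution of \eqref{eq:ampd}, choose a measurable $\lambda(t)\in\Delta_m$ with $g=\nabla f_{\lambda(t)}(x)$ almost everywhere. The following estimate refines \cite[Theorem 3.1]{LSY} by treating each objective separately.

\begin{lemma}\label{lem:flow}
For every $z\in\Omega$, every $j$ and almost every $t$,
\begin{equation}\label{eq:dEj}
\frac{\dd}{\dd t}E_t^j(z)\leq E_t^j(z)-E_t^{\lambda(t)}(z)-\frac{\mu\rho}2\nm{x'}^2.
\end{equation}
\end{lemma}
\begin{proof}
The terms containing $\xi$ cancel because $Az=b$, and so
\[
\theta\frac{\dd}{\dd t}E_t^j(z)=f_j(x)-f_j(z)+\dual{\nabla f_j(x),x'}+\frac\mu2\nm{v-z}^2+\dual{\mu(x-v)-g,v-z}.
\]
We have $\dual{\nabla f_j(x),x'}\leq\dual{g,v-x}$ and
\begin{equation}\label{eq:three}
2\dual{x-v,v-z}=\nm{x-z}^2-\nm{v-z}^2-\nm{v-x}^2.
\end{equation}
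Hence
\[
\theta\frac{\dd}{\dd t}E_t^j(z)\leq f_j(x)-f_j(z)-\dual{g,x-z}+\frac\mu2\nm{x-z}^2-\frac\mu2\nm{x'}^2.
\]
It remains to use $\dual{g,x-z}\geq f_{\lambda(t)}(x)-f_{\lambda(t)}(z)+\frac\mu2\nm{x-z}^2$.
\end{proof}

\subsection{Convergence of the trajectory}
\begin{theorem}\label{thm:flow}
For every solution of \eqref{eq:ampd}, $x(t)$ converges to a weakly Pareto optimal point $x^*$. If $\mu>0$, the solution obeys the selection rule, and in particular $\xi(t)$ converges to a multiplier satisfying \eqref{eq:rule}.
\end{theorem}
\begin{proof}
At almost every time, the derivative of $E_t(z)$ equals that of a function $E_t^j(z)$ attaining the minimum. Thus \eqref{eq:dEj} gives
\begin{equation}\label{eq:dE}
\frac{\dd}{\dd t}E_t(z)\leq-\big(E_t^{\lambda(t)}(z)-E_t(z)\big)-\frac{\mu\rho}2\nm{x'}^2\leq0.
\end{equation}
Lemma \ref{lem:primal} applies, and it settles the case $\mu=0$.

Let $\mu>0$, so that $\Gamma\asymp\rho$. Taking a cluster point as $z$ in \eqref{eq:dE} gives $\int_0^\infty\rho\nm{x'}^2<\infty$. Hence
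\[
\int_t^\infty\nm{x'}\leq\theta(t)^{1/2}\Big(\int_t^\infty\rho\nm{x'}^2\Big)^{1/2}=o\big(\theta(t)^{1/2}\big).
\]
So $x(t)\to x^*$ and $\rho\nm{x-x^*}^2\to0$. By Lemma \ref{lem:primal}, $K_t$ is then bounded, and $v(t)\to x^*$. The cluster set of the bounded continuous curve $\xi$ is connected. It remains to verify \eqref{eq:hyp}.

Let $t_i\to\infty$ and $I_i=[t_i-1,t_i]$. The preceding estimates and \eqref{eq:dE} give
\begin{equation}\label{eq:win}
\int_{I_i}\Big(\rho\nm{x'}^2+\rho\nm{x-x^*}^2+K_t+\big(E_t^{\lambda(t)}-E_\infty\big)\Big)\dd t\to0.
\end{equation}
Pass to a subsequence on which $\int_{I_i}(\lambda(t),\xi(t))\dd t$ has a limit $(\lambda,\eta)$. Put
\[
\omega:=g+A^\top\xi=-\mu x'-\gamma(v-x^*)'.
\]
Integration by parts shows that $\int_{I_i}\omega\to0$. Hence $(\lambda,\eta)\in\mathcal M$.

By \eqref{eq:dEj}, the nonnegative function $e^{-t}(E_t^j-E_\infty)$ is nonincreasing. Therefore
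\[
e^{-1}\big(E_{t_i}^j-E_\infty\big)\int_{I_i}\lambda_j(t)\dd t\leq\int_{I_i}\big(E_t^{\lambda(t)}-E_\infty\big)\dd t\to0.
\]
This is the first part of \eqref{eq:hyp}.

For the second part, let $V=\Gamma\dual{v-x^*,x-x^*}$. Then $V\to0$, and
\[
V'=-\rho\dual{\omega,x-x^*}+\mu\rho\nm{x-x^*}^2+\Gamma\dual{v-x^*,x'}.
\]
With \eqref{eq:win}, this yields $\int_{I_i}\rho\dual{\omega,x-x^*}\to0$. On the other hand, convexity, \eqref{eq:cons} and \eqref{eq:id1} imply
\[
\rho\dual{\omega,x-x^*}\geq E_\infty-K_t+\frac12\nm{\xi-c}^2.
\]
Integrating over $I_i$ and applying Jensen's inequality, we obtain $E_\infty+\frac12\nm{\eta-c}^2\leq0$. Lemma \ref{lem:select} completes the proof.
\end{proof}

\begin{remark}\label{rem:osc}
For the flow, the dual statement can fail when $\mu=0$, even under (G). Minimize $f(x)=(|x|-1)_+^2$ on $\R$ subject to $x=0$, with $\theta_0=\gamma_0=1$. Then
\[
x=e^{-t}\sin e^t,\qquad v=\cos e^t,\qquad\xi=\sin e^t
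\]
solves \eqref{eq:ampd}. The discretization damps this oscillation, so the results of the next section include $\mu=0$.
\end{remark}

\section{Multiplier Selection by the Method}\label{sec:method}
\subsection{Discrete Lyapunov analysis}
Let $d_k:=v_{k+1}-v_k$, so that $x_{k+1}-y_k=\tau_kd_k$. We refine the computation of \cite[Theorem 5.1]{LSY}, again treating each objective separately and keeping the dissipation terms.

\begin{lemma}\label{lem:disc}
For every $z\in\Omega$, every $j$ and every $k$,
\begin{equation}\label{eq:master}
(1-\tau_k)E_{k+1}^j(z)+\tau_kE_{k+1}^{\lambda^k}(z)+R_k(z)\leq E_k^j(z),
\end{equation}
where $R_k(z)$ is the following sum of four nonnegative terms:
\[
\begin{aligned}
R_k(z):={}&\frac{\sigma_k^2}2\nm{Av_k-b}^2+\frac{\sigma_k^2}2\big(\nm A^2\nm{d_k}^2-\nm{Ad_k}^2\big)\\
&+\frac{\mu\sigma_k}2\nm{v_{k+1}-y_k}^2+\sigma_k\Big(D_{\lambda^k}(z,y_k)-\frac\mu2\nm{y_k-z}^2\Big).
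\end{aligned}
\]
\end{lemma}
\begin{proof}
Write $(1-\tau_k)E_{k+1}^j(z)+\tau_kE_{k+1}^{\lambda^k}(z)-E_k^j(z)=\mathbb I_1+\mathbb I_2+\mathbb I_3$, where
\[
\begin{aligned}
\mathbb I_1&=\rho_k[f_j(x_{k+1})-f_j(x_k)]+\sigma_k[f_{\lambda^k}(x_{k+1})-f_{\lambda^k}(z)],\\
\mathbb I_2&=\frac{\Gamma_{k+1}}2\nm{v_{k+1}-z}^2-\frac{\Gamma_k}2\nm{v_k-z}^2,\qquad
\mathbb I_3=\frac12\nm{\xi_{k+1}}^2-\frac12\nm{\xi_k}^2.
\end{aligned}
\]
Smoothness, convexity and \eqref{eq:gk} give
\[
\begin{aligned}
f_j(x_{k+1})-f_j(x_k)&\leq\dual{g_k,x_{k+1}-x_k}+\frac L2\tau_k^2\nm{d_k}^2,\\
f_{\lambda^k}(x_{k+1})-f_{\lambda^k}(z)&\leq\dual{g_k,x_{k+1}-z}+\frac L2\tau_k^2\nm{d_k}^2-D_{\lambda^k}(z,y_k).
\end{aligned}
\]
Since $\rho_k(x_{k+1}-x_k)=\sigma_k(v_{k+1}-x_{k+1})$, it follows that
\[
\mathbb I_1\leq\sigma_k\dual{g_k,v_{k+1}-z}+\frac L2\theta_{k+1}\sigma_k^2\nm{d_k}^2-\sigma_kD_{\lambda^k}(z,y_k).
\]
Next, \eqref{eq:scheme} and \eqref{eq:three} yield
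\[
\begin{aligned}
\mathbb I_2={}&\frac{\mu\sigma_k}2\nm{v_{k+1}-z}^2+\Gamma_k\dual{d_k,v_{k+1}-z}-\frac{\Gamma_k}2\nm{d_k}^2\\
={}&\frac{\mu\sigma_k}2\big(\nm{y_k-z}^2-\nm{v_{k+1}-y_k}^2\big)-\frac{\Gamma_k}2\nm{d_k}^2\\
&-\sigma_k\dual{g_k,v_{k+1}-z}-\dual{\whk,\xi_{k+1}-\xi_k}.
\end{aligned}
\]
Finally, $\xi_{k+1}-\whk=\sigma_kAd_k$ and $\whk-\xi_k=\sigma_k(Av_k-b)$, so
\[
\mathbb I_3=\dual{\whk,\xi_{k+1}-\xi_k}+\frac{\sigma_k^2}2\big(\nm{Ad_k}^2-\nm{Av_k-b}^2\big).
\]
Add the three relations and use $\Gamma_k-L\theta_{k+1}\sigma_k^2\geq\sigma_k^2\nm A^2$, which follows from \eqref{eq:step}.
\end{proof}

\subsection{Convergence of the primal iterates}
The stopping test of \cite{LSY} is ${\rm KKT}(x_k,\xi_k)\leq\epsilon$, where
\[
{\rm KKT}(x,\xi)^2=\nm{Ax-b}^2+{\rm dist}\big(-A^\top\xi,C(x)\big)^2.
\]

\begin{theorem}\label{thm:primal}
For every $\mu\geq0$ and all initial data, the iterates $x_k$ of AMPD-QP converge to a weakly Pareto optimal point $x^*$, and $\sum_k{\rm KKT}(x_k,\xi_k)^2<\infty$.
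\end{theorem}
\begin{proof}
Choosing in \eqref{eq:master} an index $j$ that attains $E_k(z)$, we find
\begin{equation}\label{eq:mono}
E_{k+1}(z)+\tau_k\big(E_{k+1}^{\lambda^k}(z)-E_{k+1}(z)\big)+R_k(z)\leq E_k(z).
\end{equation}
So Lemma \ref{lem:primal} applies, and $\sum_kR_k(z)<\infty$ for a cluster point $z$. The first term of $R_k$ and the monotonicity of $\sigma_k$ give $\sum_k\sigma_k^2\nm{Ad_k}^2<\infty$. The second term then gives $\sum_k\sigma_k^2\nm{d_k}^2<\infty$. Since $\omega_k=\mu(y_k-v_{k+1})-\Gamma_kd_k/\sigma_k$, we conclude that
\begin{equation}\label{eq:sum}
\sum_k\Big(\sigma_k^2\nm{d_k}^2+\nm{\whk-\xi_k}^2+\nm{\xi_{k+1}-\xi_k}^2+\nm{\omega_k}^2\Big)<\infty.
\end{equation}
Moreover,
\[
{\rm KKT}(x_k,\xi_k)\leq\theta_k\nm{\xi_k-c}+\nm{\omega_k}+\nm A\nm{\whk-\xi_k}+L\tau_k\nm{v_k-x_k},
\]
and the right-hand side is square summable.

For $\mu=0$, convergence of $x_k$ is part of Lemma \ref{lem:primal}. For $\mu>0$, note that $v_{k+1}-x_{k+1}=v_{k+1}-y_k-\tau_kd_k$. The third term of $R_k$ and \eqref{eq:sum} then give
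\begin{equation}\label{eq:vel}
\sum_k\sigma_k\nm{v_{k+1}-x_{k+1}}^2<\infty.
\end{equation}
We have $x_{l+1}-x_l=\sigma_l\theta_l(v_{l+1}-x_{l+1})$, and $\sum_{l\geq k}\sigma_l\theta_l^2=\mathcal O(\theta_k)$ by \eqref{eq:theta}. The Cauchy--Schwarz inequality shows that $x_k$ converges, with
\begin{equation}\label{eq:fast}
\nm{x_k-x^*}^2=o(\theta_k)\qquad(\mu>0).
\end{equation}
This completes the proof.
\end{proof}

\subsection{Convergence of the multipliers}
\begin{theorem}\label{thm:main}
Let $\mu\geq0$, and suppose that {\rm(F)} holds at the limit $x^*$ of AMPD-QP. Then the iterates obey the selection rule. In particular, $\xi_k$ converges whenever the objectives are real analytic near $x^*$. If {\rm(G)} holds, for instance if $\mu>0$, then $\xi_k$ converges to a multiplier satisfying \eqref{eq:rule}.
\end{theorem}
\begin{proof}
The sequence $\xi_k$ is bounded and $\xi_{k+1}-\xi_k\to0$, so its cluster set is connected. By Lemmas \ref{lem:flat} and \ref{lem:select}, we only need to verify \eqref{eq:hyp}. Define the nonnegative numbers
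\[
a_k:=E_{k+1}^{\lambda^k}-E_\infty+\rho_{k+1}D_{\lambda^k}(x^*,y_k).
\]
Call a sequence $u_k$ \emph{negligible} if $\sum_{k<N}|u_k|=o(N)$. Null sequences are negligible. By Kronecker's lemma and \eqref{eq:theta}, so are sequences with $\sum_k\tau_k|u_k|<\infty$. We also note that, by \eqref{eq:cons} and \eqref{eq:sum},
\begin{equation}\label{eq:close}
\nm{x_{k+1}-y_k}+\nm{x_{k+1}-Px_{k+1}}=\mathcal O(\theta_{k+1}).
\end{equation}

\medskip\noindent{\it Step 1: $a_k$ is negligible.}
By \eqref{eq:mono}, $E_{k+1}^{\lambda^k}-E_{k+1}$ is negligible, and $E_{k+1}\to E_\infty$. If $\mu>0$, the last term of $a_k$ tends to zero by \eqref{eq:fast} and \eqref{eq:close}. If $\mu=0$, its product with $\tau_k$ is at most $R_k(x^*)$, which is summable.

\medskip\noindent{\it Step 2: indices at which $a_k$ is small.}
Consider any subsequence along which $a_k\to0$ and $(\lambda^k,\xi_{k+1})\to(\lambda,\eta)$. We claim that $(\lambda,\eta)\in\mathcal M$ and that, along this subsequence,
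\begin{equation}\label{eq:good}
E_{k+1}^j\to E_\infty\quad\forall\,j\in\supp\lambda,\qquad K_{k+1}\to E_\infty+\frac12\nm{\eta-c}^2.
\end{equation}
Membership in $\mathcal M$ follows from \eqref{eq:cons} and \eqref{eq:sum}, since $y_k\to x^*$. The first limit follows from $0\leq\lambda_j^k(E_{k+1}^j-E_\infty)\leq a_k$. Eventually $\lambda\leq2\lambda^k$ componentwise, so
\[
\rho_{k+1}D_\lambda(x^*,y_k)\leq2a_k\to0.
\]
Apply (F) at the point $Px_{k+1}$, together with \eqref{eq:pert} and \eqref{eq:close}. This gives $\rho_{k+1}D_\lambda(x_{k+1},x^*)\to0$. The second limit in \eqref{eq:good} now follows from \eqref{eq:id2}.

\medskip\noindent{\it Step 3: $K_{k+1}$ is negligible.}
If $\mu>0$, this follows from \eqref{eq:vel} and \eqref{eq:fast}, because $\tau_k\Gamma_{k+1}\asymp\sigma_k$ and $\Gamma_k\asymp\rho_k$.

Let $\mu=0$, and consider the bounded sequence
\[
T_k:=E_\infty+\frac12\nm{\xi_{k+1}-c}^2-K_{k+1}.
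\]
By Step 2 and compactness, for each $\epsilon>0$ there is $\delta>0$ such that $|T_k|\leq\epsilon$ whenever $k\geq1/\delta$ and $a_k\leq\delta$. Thus $|T_k|\leq\epsilon+Ma_k/\delta$ for all large $k$, and $T_k$ is negligible by Step 1. Convexity gives
\[
\dual{g_k,x_{k+1}-x^*}\leq f_{\lambda^k}(x_{k+1})-f_{\lambda^k}(x^*)+D_{\lambda^k}(x^*,y_k).
\]
Combining this with \eqref{eq:cons}, \eqref{eq:id1} and $\whk-\xi_{k+1}\to0$, we obtain
\begin{equation}\label{eq:vir}
\rho_{k+1}\dual{\omega_k,x_{k+1}-x^*}\leq T_k+a_k+o(1).
\end{equation}
Now let $V_k:=\Gamma_0\rho_k\dual{v_k-x^*,x_k-x^*}$. Since $v_k$ is bounded and $x_k\to x^*$, we have $V_k=o(k)$. From $\Gamma_0d_k=-\sigma_k\omega_k$, $d_k\to0$ and \eqref{eq:vir}, we get
\[
\begin{aligned}
V_{k+1}-V_k&=\sigma_k\big[\Gamma_0\dual{v_k-x^*,v_{k+1}-x^*}-\rho_{k+1}\dual{\omega_k,x_{k+1}-x^*}\big]\\
&\geq\sigma_k\big[2K_{k+1}-T_k-a_k+o(1)\big].
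\end{aligned}
\]
As $\sigma_k\asymp1$, summation gives $\sum_{k<N}K_{k+1}=o(N)$.

\medskip\noindent{\it Step 4: arbitrary indices.}
Let $k_i\to\infty$. By Steps 1 and 3, there are integers $s_i\in[k_i/2,k_i-1]$ with $a_{s_i}+K_{s_i+1}\to0$. Pass to a subsequence on which $(\lambda^{s_i},\xi_{s_i+1})$ has a limit $(\lambda,\eta)$. Step 2 gives $(\lambda,\eta)\in\mathcal M$ and $E_\infty=-\frac12\nm{\eta-c}^2$.

Since $1-\tau_k=\theta_{k+1}/\theta_k$ and $E_{k+1}^{\lambda^k}\geq E_\infty$, inequality \eqref{eq:master} shows that $\theta_k(E_k^j-E_\infty)$ is nonincreasing. The ratio $\theta_{s_i+1}/\theta_{k_i}$ is bounded by \eqref{eq:theta}. Hence, for $j\in\supp\lambda$,
\[
0\leq E_{k_i}^j-E_\infty\leq\frac{\theta_{s_i+1}}{\theta_{k_i}}\big(E_{s_i+1}^j-E_\infty\big)\to0.
\]
This verifies \eqref{eq:hyp} and proves the theorem.
\end{proof}

\begin{corollary}\label{cor:far}
Consider AMPD-QP under {\rm(G)}, or \eqref{eq:ampd} with $\mu>0$. Suppose that the projection of $c$ onto the affine hull of $\Lambda$ lies outside $\Lambda$. Then
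\[
\lim_{t\to\infty}\frac{\nm{Ax_t-b}}{\theta_t}=\nm{\xi^*-c}>{\rm dist}(c,\Lambda).
\]
If in addition $\Lambda$ is a segment, as it is when $m=2$, then $\xi^*$ is the multiplier farthest from $c$.
\end{corollary}
\begin{proof}
If $\xi^*$ were nearest to $c$, both \eqref{eq:rule} and its reverse would hold. Then $\xi^*$ would be the projection of $c$ onto the affine hull of $\Lambda$, which is excluded. On a segment, the hypothesis says that the derivative of $\nm{\eta-c}^2$ along the segment never vanishes. Only the farther endpoint can then satisfy \eqref{eq:rule}.
\end{proof}

\section{Examples}\label{sec:ex}
\subsection{Selection of the farthest multiplier}
\begin{example}
Let $x=(p,q)\in\R^2$ with the constraint $q=0$, and let $f_j(x)=\frac12\nm{x-z_j}^2$, with $\mu=L=1$. At $x^*=(p^*,0)$,
\[
\Lambda=\{\eta:\ (p^*,\eta)\in\conv\{z_1,\dots,z_m\}\}
\]
is a vertical section of a polygon. If the polygon lies strictly above the line $q=c$, Corollary \ref{cor:far} shows that every orbit selects the top of its section. The nearest multiplier is the bottom.

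Starting from an exact multiplier does not prevent this drift. Take $z_{1,2}=(0,\pm1)$, so that $x^*=0$ and $\Lambda=[-1,1]$. Let $\theta_0=1$, $v_0=0$, $\xi_0=0$ and $x_0=(0,\delta)$ with $\delta\neq0$. Then $c=-\delta$ and $E_\infty\leq E_0=-|\delta|<0$. By (S2), $\xi^*\neq c$, and so \eqref{eq:rule} gives $|\xi^*|=1$. This holds however small $\delta$ is.
\end{example}

\subsection{Sharpness of the selection rule}
\begin{example}
Every solution of \eqref{eq:rule} can occur. Given any polytope $\conv\{\eta_1,\dots,\eta_m\}\subset\R^n$, take $A=I$, $b=0$, $\mu=0$ and
\[
f_j(x)=(\nm x-1)_+^2-\dual{\eta_j,x}.
\]
Then $\Lambda$ is the given polytope, and (G) holds because $\Omega=\{0\}$. Let $c$ be arbitrary, let $\xi^*\in\Lambda$ satisfy \eqref{eq:rule}, and choose $\theta_0$ with $\theta_0\nm{\xi^*-c}\leq1$. The sequence
\[
x_k=\theta_k(\xi^*-c),\qquad v_k=0,\qquad\xi_k=\xi^*,\qquad g_k=-\xi^*
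\]
satisfies \eqref{eq:scheme} and \eqref{eq:gk}. So it is a run of AMPD-QP with anchor $c$ and dual limit $\xi^*$.
\end{example}

\begin{example}
Condition (F) alone does not imply \eqref{eq:rule}. Let $h(p)=p^6/16$ on $[-1,1]$, continued outside by its second-order Taylor polynomials at $\pm1$. On $\R^2$, with the constraint $q=0$, take
\[
f_2(p,q)=\frac{h(p)}{100}+q+(|q|-1)_+^2,\qquad f_1(p,q)=f_2(p,q)+8p^2-2q.
\]
The only weakly Pareto optimal point is $x^*=0$. The objectives are analytic near it, and $\Lambda=[-1,1]$. Choose
\[
\mu=0,\quad\theta_0=1,\quad\gamma_0=1/100,\quad x_0=(1,1),\quad v_0=(1/2,0),\quad\xi_0=-1.
\]
Then $c=-2$ and $\alpha_k=\sigma_k\theta_k\leq1/10$. We show that $\xi_k=-1$ for all $k$, which violates \eqref{eq:rule}.

Run \eqref{eq:scheme} with $g_k=\nabla f_2(y_k)$. Then $\xi_k=-1$, $x_k=(p_k,\theta_k)$, $v_k=(u_k,0)$ and $y_k=(\bar p_k,\theta_{k+1})$, where $u_{k+1}=u_k-\sigma_kh'(\bar p_k)$. It suffices to check \eqref{eq:gk}. Put
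\[
\ell_k:=\rho_k(p_k-u_k),\qquad Q_k:=u_k\ell_k/2-\rho_k^2h(p_k).
\]
We prove by induction that $0<p_k\leq1$ and $Q_k\geq Q_0=1/16$. These two properties imply $0<u_k<p_k$ and $\rho_kh(p_k)\leq u_k(p_k-u_k)/2$. Hence $p_k/(1+\alpha_k)\leq\bar p_k\leq p_k$ and
\[
0\leq u_k-u_{k+1}\leq3\alpha_ku_k(p_k-u_k)/p_k\leq\min\{3u_k/10,\ 3p_k/40\}.
\]
In particular, $0<u_{k+1}<p_{k+1}\leq\bar p_k\leq1$. From $\ell_{k+1}=\rho_k(p_k-u_{k+1})$ and the convexity of $h$, we obtain
\[
\begin{aligned}
u_{k+1}\ell_{k+1}-u_k\ell_k&=\rho_k\sigma_kh'(\bar p_k)(u_k+u_{k+1}-p_k),\\
\rho_{k+1}^2h(p_{k+1})-\rho_k^2h(p_k)&\leq(\rho_{k+1}^2-\rho_k^2)h(\bar p_k)+\rho_k^2h'(\bar p_k)(\bar p_k-p_k)\\
&=\rho_k\sigma_kh'(\bar p_k)\big(u_k-(4-\alpha_k)\bar p_k/6\big).
\end{aligned}
\]
Therefore
\[
Q_{k+1}-Q_k\geq\rho_k\sigma_kh'(\bar p_k)\,p_k\Big(\frac{13}{22}-\frac12-\frac3{80}\Big)\geq0,
\]
which closes the induction. Finally, $\bar p_k\ell_{k+1}\geq u_{k+1}\ell_{k+1}\geq2Q_{k+1}\geq1/8$, so
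\[
\dual{\nabla f_1(y_k)-\nabla f_2(y_k),x_{k+1}-x_k}=\alpha_k\theta_{k+1}(2-16\bar p_k\ell_{k+1})\leq0.
\]
This is \eqref{eq:gk}.
\end{example}

\section{Conclusion}\label{sec:con}
We have shown that the primal variables of \eqref{eq:ampd} and AMPD-QP converge, and we have described the multiplier that the dual variable selects. Under quadratic growth, AMPD-QP selects a stationary point of the farthest-point problem on the multiplier polytope, and so does the flow when $\mu>0$. The selected multiplier determines the leading terms of both error measures of \cite{LSY}.

Two questions remain open. For $\mu=0$, Theorem \ref{thm:primal} implies ${\rm dist}(\xi_k,\Lambda)\to0$ without (F), but we do not know whether $\xi_k$ must then converge. We also do not know whether, under (G), the limit is a local maximizer of the distance from $c$, and hence a vertex of $\Lambda$, for almost all initial data.

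\end{document}
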